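# Dual attainment in stochastic optimization under convex and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the expected value of a concave, possibly random, function of the terminal state over the nonnegative members of a predictably convex family of semimartingales. Mnif and Pham (2001) asked how the domain of their dual problem should be enlarged so that it has a solution. We give a dual problem over pairs of càdlàg processes that has no duality gap and has a solution wherever it is finite. We assume only that the primal value is finite and that the objective is nondecreasing and integrable at positive constants. When a least admissible state process exists, as in their framework, the dual penalty is an upper variation process centered at that process. Under the hypotheses of their duality theorem the enlargement does not change the dual value, so their conjugacy relations hold without assuming dual existence. A Brownian example shows that their original dual problem can have no solution.

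*MSC:* 93E20; 91G10; 49N15

*Keywords:* Convex and state constraints; Dual attainment; Upper variation process; Singular control

## 1. Introduction

Portfolio choice with trading constraints or labor income, shortfall hedging and optimal reinsurance can all be written as

$$\text{maximize } E[U(X_T)]\ \text{ over } X\in x+\tilde{\mathcal X},\quad\text{subject to } X_t\ge0,\ 0\le t\le T. \tag{1.1}$$

Here $U$ is concave, nondecreasing and possibly random, and $\tilde{\mathcal X}$ is a predictably convex family of semimartingales. Mnif and Pham (2001), MP in what follows, studied (1.1) in this generality. Their dual problem is

$$\tilde J^0(y)=\inf_{Y=ZD}E\Big[\tilde U(yY_T)+y\int_0^TY_t\,dX^0_t+y\int_0^TY_t\,dA^0_t(Z)\Big]. \tag{1.2}$$

The function $\tilde U$ is the conjugate of $U$, and $X^0\in\tilde{\mathcal X}$ is a reference process. The local martingale $Z$ has a bounded upper variation process $A^0(Z)$ in the sense of Föllmer and Kramkov (1997). The continuous nonincreasing process $D$ is a multiplier for the state constraint, as in He and Pagès (1993) and El Karoui and Jeanblanc (1998).

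The main result of MP, their Theorem 5.1, is conditional. For smooth $U$ satisfying an asymptotic elasticity condition, it describes the optimal state and gives the conjugacy relations, *provided that (1.2) has a solution*. They leave open (p. 167) how to enlarge the dual domain so that a solution exists.

Answers are known when one of the two kinds of constraint is absent. Without constraints, Kramkov and Schachermayer (1999) use supermartingale deflators, and Cvitanić et al. (2001) use finitely additive measures to treat a random endowment. Two later papers are closest to ours.

* Larsen and Žitković (2013) treat convex portfolio constraints with a terminal wealth constraint and a deterministic, possibly nonsmooth, utility of reasonable asymptotic elasticity. Their dual optimizer is finitely additive. Countably additive measures give the same value but need not attain it (Larsen et al., 2016).
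* Mostovyi and Sîrbu (2020) treat the state constraint with labor income, unconstrained portfolios and an equivalent local martingale measure. They write the dual optimizer as an optional strong supermartingale deflator times a nonincreasing process, and prove complementary slackness. They also allow utility from intermediate consumption, which we do not.

In this paper we treat both kinds of constraint together. We assume throughout that the primal value is finite and that $U$ is integrable at positive constants.

1. A dual problem over pairs of càdlàg processes has no gap and has a solution wherever it is finite (Theorem 4.1). No closedness, no-arbitrage, smoothness or elasticity condition is needed.
2. If there is a least admissible state process $m$, as in the framework of MP, the penalty is an explicit upper variation process (Theorem 4.2). If also any two elements of $\tilde{\mathcal X}$ differ by a continuous process and $U(\infty)=\infty$, three changes to (1.2) suffice: center the family at $m$, allow an unbounded upper variation, and allow predictable jumps in $D$.
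3. Under the hypotheses of Theorem 5.1 of MP, and under weaker ones, the enlarged problem has the value $\tilde J^0$ and (1.1) has a solution (Theorem 4.3). Problem (1.2) itself can have no solution, even if $D$ may jump (Proposition 4.1).

Section 2 sets up the problem and Section 3 finds the least admissible process in examples. Section 4 states the results, and Sections 5 and 6 prove the theorems.

## 2. The optimization problem

We work on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ under the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. Processes other than integrands are adapted and càdlàg, and $\zeta\cdot V=\int_{(0,\cdot]}\zeta\,dV$.

Let $\mathcal I$ be the set of nondecreasing processes null at $0$, and $\mathcal I_p$ the set of predictable ones. We write $A\preceq A'$ if $A'-A\in\mathcal I$. For a nonnegative supermartingale $Y$, let $G(Y)\in\mathcal I_p$ be the process for which $Y+G(Y)$ is a local martingale. Then $E[G_T(Y)]\le Y_0$.

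Let $\tilde{\mathcal X}$ be a family of semimartingales null at $0$ such that

$$\zeta\cdot X^1+(1-\zeta)\cdot X^2\in\tilde{\mathcal X}-\mathcal I \tag{2.1}$$

for all $X^1,X^2\in\tilde{\mathcal X}$ and all predictable $\zeta$ with values in $[0,1]$. The family $\mathcal S=\tilde{\mathcal X}-\mathcal I$ is stable under these mixtures and under subtraction of elements of $\mathcal I$. Put

$$\mathcal A(x)=\{X\in x+\mathcal S:X\ge0\},\qquad\mathcal A=\bigcup_x\mathcal A(x),\qquad\mathcal C(x)=\{X_T:X\in\mathcal A(x)\}.$$

We assume $\mathcal A\neq\emptyset$ and set $v=\inf\{x:\mathcal A(x)\ne\emptyset\}$, which is $v(0)$ in MP. The set $\mathcal C(x)$ is convex and solid in $L^0_+$. For $x>v$ it contains the constants in $[0,x-v)$.

An *objective function* is a measurable map $U:\Omega\times(0,\infty)\to\mathbb R$ that is concave and nondecreasing in its second variable. We set $U(0)=U(0+)$ and

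$$\tilde U(y)=\sup_{x>0}\,[U(x)-xy],\qquad y\ge0.$$

An expectation is $-\infty$ if the negative part is not integrable. The primal problem is

$$J(x)=\sup_{X\in\mathcal A(x)}E[U(X_T)]. \tag{2.2}$$

This covers the problem of MP. Their numéraire is absorbed into $U$, an objective with satiation level $\bar x$ is read as $U(\cdot\wedge\bar x)$, and passing from $\tilde{\mathcal X}$ to $\mathcal S$ does not change the value.

**Assumption 2.1.** $E[U^-(x)]<\infty$ for all $x>0$, and $J(x)<\infty$ for some $x>v$.

Under this assumption $J>-\infty$ on $(v,\infty)$, so by concavity $J$ is finite there. In particular $U(x)\in L^1$ for all $x>0$.

We now recall the dual domain $\mathcal Y^0$ of MP. Fix $X^0\in\tilde{\mathcal X}$ of finite variation. For a nonnegative local martingale $Z$ with $Z_0=1$, let $A^0(Z)$ be the $\preceq$-least $A\in\mathcal I_p$, if there is one, such that $Z(V-A)$ is a local supermartingale for every $V\in\tilde{\mathcal X}-X^0$ that is locally bounded below. Then $\mathcal Y^0$ consists of the products $Y=ZD$ with $A^0(Z)$ bounded and $D\ge0$ continuous, nonincreasing and starting at $1$. Write

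$$\Lambda^Y=\int Y\,d\big(X^0+A^0(Z)\big),\qquad\alpha(Y)=E[\Lambda^Y_T].$$

MP derive the following properties from their conditions (CP), (H0), (H1) and (H′1).

* **(P1)** For $Y\in\mathcal Y^0$, the process $\Lambda^Y$ has integrable variation, and $YX-\Lambda^Y$ is a supermartingale for all $X\in\mathcal A$ (their Lemma 6.1, whose proof applies equally to $\mathcal S$).
* **(P2)** $H\in L^0_+$ lies in $\mathcal C(x)$ if and only if $E[Y_TH]\le x+\alpha(Y)$ for all strictly positive $Y\in\mathcal Y^0$ (their Proposition 4.1, Lemma 6.2 and Remark 6.1).
* **(P3)** If $Y^1,Y^2\in\mathcal Y^0$, $Y^2>0$ and $0<\varepsilon<1$, then $Y=(1-\varepsilon)Y^1+\varepsilon Y^2$ lies in $\mathcal Y^0$, and $\alpha(Y)\le(1-\varepsilon)\alpha(Y^1)+\varepsilon\alpha(Y^2)$ (their Lemma 6.3).

By *the framework of MP* we mean those conditions, read as their use of the optional decomposition theorem requires. That is, $X^0$ is locally bounded above, and closedness in the semimartingale topology holds for $\mathcal S$, or for $\tilde{\mathcal X}$ when (2.1) holds without $\mathcal I$. Theorems 4.1 and 4.2 do not use these conditions. Theorem 4.3 uses them only through (P1)–(P3).

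## 3. Examples

We call $m\in\mathcal A$ the *least admissible process* if $X\ge m$ for all $X\in\mathcal A$. If it exists, then $m_0=v$. Also $m_T=0$, because $m1_{[0,T)}\in\mathcal A$.

### 3.1. The framework of MP

Let $V$ be the process (4.5) of MP for $H=0$. The second half of the proof of their Proposition 4.1 shows that $V+X^0\in\mathcal A$. The supermartingale property in the first half gives $X-X^0\ge V$ for all $X\in\mathcal A$. So $m=V+X^0$ always exists in their framework.

### 3.2. Constrained portfolios, labor income and large investors

If $\tilde{\mathcal X}$ contains a nondecreasing process, then $0\in\mathcal A$ and $m=0$. This is so when the investor may abstain from trading and income is nonnegative, whether or not the family is closed or free of arbitrage.

### 3.3. Reinsurance model

Let the filtration be generated by a Poisson process $\Pi$ of intensity $\pi>0$. Let $\delta>0$ be the claim size and $q\ge p>0$ the premium rates. The family $\tilde{\mathcal X}$ consists of the processes

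$$(p-q)t+\int_0^t\theta_s\,(q\,ds-\delta\,d\Pi_s),\qquad\theta\text{ predictable},\ 0\le\theta\le1.$$

Under the equivalent measure that gives $\Pi$ the intensity $q/\delta$, the process $X_t+(q-p)t$ is a supermartingale for each $X\in\mathcal A$. Hence $m_t=(q-p)(T-t)$.

### 3.4. An unhedgeable liability

Let $T=3$, and let the filtration be generated by independent Brownian motions $B$ and $B'$. Let $\xi$ be the standard normal distribution function evaluated at $B'_1$, so that $\xi$ is uniform on $(0,1)$. Put $\Omega_+=\{B_1>0\}$, $\Omega_-=\Omega\setminus\Omega_+$ and

$$\tilde{\mathcal X}=\{\theta\cdot B+X^0:\theta\in L(B)\},\qquad X^0_t=\int_0^t\big(-\xi1_{(1,2]}(s)+4\,1_{\Omega_+}1_{(2,3]}(s)\big)ds.$$

This is a case of the income model in Section 3.3 of MP.

Let $Q_n$ have density $(n+1)\xi^n$. For $X\in\mathcal A$, the process $X-X^0$ is a $Q_n$-supermartingale. Since $X_2\ge0$, we get $X_t-X^0_t\ge E^{Q_n}[\xi\mid\mathcal F_t]$ for $t\le2$. For $t<1$ the right side tends to $1$, because the conditional law of $\xi$ has support $[0,1]$. Hence $X$ dominates

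$$m_t=1_{\{t<1\}}+\xi(2-t)^+1_{\{t\ge1\}}.$$

This process is admissible, since $m=1+X^0-C$ with

$$C_t=(1-\xi)1_{\{t\ge1\}}+4\,1_{\Omega_+}(t-2)^+. \tag{3.1}$$

## 4. Dual singular formulation

Let $\mathcal K$ be the set of pairs of processes $(Y,K)$ such that $Y\ge0$, $K_T=0$ and

$$YX+K\ \text{ is a supermartingale for every }X\in\mathcal A.$$

Under (P1), each $Y\in\mathcal Y^0$ and $y>0$ give such a pair, namely

$$\big(yY_t,\ yE[\Lambda^Y_T-\Lambda^Y_t\mid\mathcal F_t]\big)_{0\le t\le T}. \tag{4.1}$$

So $K$ plays the role of the penalty still to be paid. The enlarged dual problem is

$$\tilde J(y)=\inf\big\{E[\tilde U(Y_T)]+K_0-v(y-Y_0):\ (Y,K)\in\mathcal K,\ Y_0\le y\big\},\qquad y\ge0. \tag{4.2}$$

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(1) Problem (4.2) has a solution for every $y\ge0$ with $\tilde J(y)<\infty$. Moreover*

$$J(x)=\min_{y\ge0}\,[\tilde J(y)+xy]\quad(x>v),\qquad\tilde J(y)=\sup_{x>v}\,[J(x)-xy]\quad(y\ge0). \tag{4.3}$$

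*(2) Let $x>v$, let $\hat y$ attain the minimum in (4.3), and let $(\hat Y,\hat K)$ solve (4.2) at $\hat y$. Then $\hat Y_0=\hat y$. A process $X\in\mathcal A(x)$ is optimal if and only if*

$$U(X_T)=\tilde U(\hat Y_T)+\hat Y_TX_T\quad\text{and}\quad\hat Y_tX_t+\hat K_t=E[\hat Y_TX_T\mid\mathcal F_t],\ \ 0\le t\le T. \tag{4.4}$$

*In that case, for every $L\in\mathcal A$ with $L\le X$ and every predictable $\ell$ with $0\le\ell\le(X-L)\wedge(X_--L_-)$,*

$$\int_0^T\ell_t\,dG_t(\hat Y)=0. \tag{4.5}$$

*(3) Let $x>v$ and let $\mathcal C(x)$ be closed in probability. Suppose that some $(Y,K)\in\mathcal K$ has $Y_T>0$ and $E[\tilde U^+(\varepsilon Y_T)]<\infty$ for all $\varepsilon>0$. Then (2.2) has a solution.*

We next make the penalty explicit. A *margin* of a semimartingale $W$ with $W_0=0$ is a locally bounded predictable process $\rho\ge0$ with $\Delta W\ge-\rho$. For a nonnegative supermartingale $Y$, set

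$$\Gamma^Y(W,\rho)=Y_-\cdot W+[Y,W]+\rho\cdot Y.$$

Suppose that the least admissible process $m$ exists, and put $\mathcal W=\tilde{\mathcal X}-(m-v)$. Consider the processes $A\in\mathcal I_p$ such that

$$\Gamma^Y(W,\rho)-A\ \text{ is a local supermartingale for all }W\in\mathcal W\text{ and all margins }\rho\text{ of }W. \tag{4.6}$$

If there is one, there is a $\preceq$-least one (Lemma 6.1), which we denote by $A(Y)$. Let $\mathcal Y$ be the set of nonnegative supermartingales for which $A(Y)$ exists and $E[A_T(Y)]<\infty$.

Similarly, let $\mathcal Z$ be the set of strictly positive local martingales $Z$ with $Z_0=1$ for which some $a\in\mathcal I_p$ makes $Z(W-a)$ a local supermartingale for all $W\in\mathcal W$. Let $a(Z)$ be the least such $a$. Finally, let $\bar{\mathcal D}$ be the set of predictable nonincreasing processes with values in $(0,1]$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and suppose that the least admissible process $m$ exists.*

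*(1) The set $\mathcal Y$ is the set of first components of pairs in $\mathcal K$, and*

$$\tilde J(y)=\inf_{Y\in\mathcal Y,\ Y_0\le y}E[\tilde U(Y_T)+A_T(Y)]-vy. \tag{4.7}$$

*If $\tilde J(y)<\infty$, this infimum is attained, and every solution of (4.2) satisfies*

$$K_t=E[A_T(Y)-A_t(Y)\mid\mathcal F_t]-Y_tm_t. \tag{4.8}$$

*(2) Suppose also that any two elements of $\tilde{\mathcal X}$ differ by a continuous process, and that $U(\infty)=\infty$ a.s. Then for $y>0$,*

$$\tilde J(y)=\inf_{Z\in\mathcal Z,\ D\in\bar{\mathcal D}}E\Big[\tilde U(yZ_TD_T)+y\int_0^TZ_tD_t\,da_t(Z)\Big]-vy, \tag{4.9}$$

*and the infimum is attained when it is finite. In Theorem 4.1(2) we have $\hat Y=\hat y\hat Z\hat D$ for a minimizer $(\hat Z,\hat D)$ with $\hat D_0=1$, and every optimal $X$ satisfies*

$$\int_0^T(X_{t-}-m_{t-})\,d\hat D_t=0. \tag{4.10}$$

*(3) If, in addition to the hypotheses of (2), $X^0\in\tilde{\mathcal X}$ is nondecreasing, then $m=0$. In this case (4.9) is problem (1.2) taken over $D\in\bar{\mathcal D}$ and over all strictly positive $Z$ for which $A^0(Z)$ exists, bounded or not.*

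**Remark 4.1.** The condition $U(\infty)=\infty$ serves only to ensure $Y_T>0$. For general $U$, the proof gives the factorization and (4.10) whenever $\hat Y_T>0$. By (4.4), this holds if $U$ is strictly increasing and an optimal $X$ exists. For unconstrained portfolios, related results on the local martingale property of the dual optimizer are due to Larsen and Žitković (2007) and Gu et al. (2016).

**Remark 4.2.** With jumps, the margin makes the penalty depend on $G(Y)$. In Section 3.3, write $dY=\psi\,(d\Pi-\pi\,dt)-dG$, and let $g$ be the density of the absolutely continuous part of $G$. The process $\delta\theta$ is a margin, and every margin dominates it $dt$-a.e. Maximizing the drift of $\Gamma^Y$ over $\theta$ gives

$$dA_t(Y)=\big(qY_{t-}-\delta\pi(Y_{t-}+\psi_t)-\delta g_t\big)^+dt.$$

The last theorem compares (4.2) with (1.2).

**Theorem 4.3.** *Let Assumption 2.1 and (P1)–(P3) hold, and suppose that*

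$$\text{some }Y^*\in\mathcal Y^0\text{ satisfies }E[\tilde U^+(\varepsilon Y^*_T)]<\infty\text{ for all }\varepsilon>0. \tag{4.11}$$

*Then (2.2) has a solution for every $x>v$, and (4.2) has a solution for every $y>0$. Moreover*

$$\tilde J^0(y)=\tilde J(y)=\max_{x\ge v}\,[J(x)-xy]\quad(y>0),\qquad J(x)=\min_{y\ge0}\,[\tilde J^0(y)+xy]\quad(x>v).$$

**Remark 4.3.** The hypotheses of Theorem 5.1 of MP imply those of Theorem 4.3. Their Assumption 5.1(iii) gives $U^-(x)\in L^1$. Their condition that $\tilde J^0(y)<\infty$ for some $y>0$ gives $J<\infty$, by (P1). It also gives some $Y^*\in\mathcal Y^0$ with $\tilde U^+(yY^*_T)\in L^1$.

Their Assumption 5.1(i) provides constants $\gamma\in(0,1)$ and $c>0$, and $\Theta\in L^1$, such that $u=U+\Theta$ satisfies $xu'(x)\le\gamma u(x)$ for $x\ge c$. For $\kappa\ge1$ and $x>0$ it follows that $u(\kappa x)\le u(\kappa(x+c))\le\kappa^\gamma u(x+c)$. Hence

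$$\tilde u(\kappa^{\gamma-1}z)\le\kappa^\gamma\big(\tilde u(z)+cz\big),\qquad z\ge0,$$

which yields (4.11).

So their relations (5.10) and (5.11) hold without assuming dual existence. Their formula (5.7) becomes $X_T\wedge\bar x=I(\hat Y_T)$, by (4.4), where $I=-\tilde U'$ and $I(0)=\bar x$.

The centering at $m$ cannot be omitted.

**Proposition 4.1.** *In the model of Section 3.4, let $U=\log$ and $\hat y=\log(3/2)$. Then (4.9) at $\hat y$ is solved by*

$$\hat Z_t=\frac1{\hat y}E\Big[\frac1{3-\xi}\,\Big|\,\mathcal F_t\Big],\qquad\hat D_t=1-\frac2{5-\xi}\,1_{\Omega_+}1_{\{t\ge1\}}.$$

*Problem (1.2) at $\hat y$ has no solution, even if $D$ may range over $\bar{\mathcal D}$ and $A^0(Z)$ may be unbounded.*

**Proof.** Assumption 2.1 holds by Jensen's inequality. Let $\hat X_t=1+2P(\Omega_-\mid\mathcal F_t)+X^0_t$. Then $\hat X\in\mathcal A(2)$, with $\hat X\ge1$ on $[0,1]$ and $\hat X\ge1-\xi>0$ on $[1,3]$. Its terminal value is $5-\xi$ on $\Omega_+$ and $3-\xi$ on $\Omega_-$. Thus $\hat y\hat Z_t\hat D_t=1/\hat X_3$ for $t\ge1$.

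Here $v=1$ and $\mathcal W=\{\theta\cdot B+C\}$, with $C$ the predictable process (3.1). Since $\hat Z$ is orthogonal to $B$, we have $a(\hat Z)=C$. Now $C_3=\hat X_3-2\,1_{\Omega_-}$ and $E[2\,1_{\Omega_-}/\hat X_3]=\hat y$. Hence (4.3) and (4.9) give

$$J(2)\le\tilde J(\hat y)+2\hat y\le E\big[\log\hat X_3-1+C_3/\hat X_3\big]+\hat y=E[\log\hat X_3].$$

So $\hat X$ and $(\hat Z,\hat D)$ are optimal. Theorem 4.3, with $Y^*=1$, gives $\tilde J^0(\hat y)=J(2)-2\hat y$.

Suppose that $Y=ZD$ gives the functional in (1.2) a value at most $J(2)-2\hat y$. Then $Y>0$. Since $\tilde{\mathcal X}-X^0$ is a linear space, each $Z(\theta\cdot B)$ is a local martingale and $A^0(Z)=0$. Therefore

$$Y\hat X-\int Y\,dX^0=2D_0+\text{a local martingale null at }0+\int Z\hat X\,dD.$$

The left side is bounded below by an integrable random variable, so it is a supermartingale. Combine this with $\log\hat X_3\le\tilde U(\hat yY_3)+\hat yY_3\hat X_3$ and the assumed value. It follows that $\hat yY_3=1/\hat X_3$, that $D_0=1$, and that the supermartingale is a martingale. As $Z\hat X>0$, we get $D\equiv1$.

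Thus $Z\hat X$ is of class (D). By the lower bounds on $\hat X$, the process $Z$ is a martingale on $[0,1]$ and $(1-\xi)Z$ is a martingale on $[1,3]$. Since $Z_3$ is $\mathcal F_1$-measurable, $Z_1=Z_3$.

The identities $E[Z_1]=1$ and $E[Z_1\hat X_1]=2$ give $E[Z_11_{\Omega_+}]=E[Z_11_{\Omega_-}]$. This says that $\log(5/4)=\log(3/2)$, which is false. □

An unspanned endowment has a related effect at the terminal date, the "facelift" of Larsen et al. (2016).

## 5. Proof of Theorem 4.1

We first find a multiplier at time $T$. We then carry it backwards along finite grids and pass to the limit.

**Lemma 5.1.** *If $(Y,K)\in\mathcal K$, then $Y$ is a supermartingale and $K_0+vY_0\ge0$. For $X\in\mathcal A(x)$,*

$$E[U(X_T)]\le E[\tilde U(Y_T)]+E[Y_TX_T]\le E[\tilde U(Y_T)]+K_0+xY_0. \tag{5.1}$$

**Proof.** For $c>0$ we have $X+c\in\mathcal A$, so $Y+(YX+K)/c$ is a supermartingale. Let $c\to\infty$. Next, $K_0+xY_0\ge E[Y_TX_T]\ge0$, and we may let $x\downarrow v$. The first inequality in (5.1) follows from the definition of $\tilde U$. Note that $\tilde U(Y_T)\ge U(1)-Y_T\in L^1$. □

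The next lemma is a form of the $(L^\infty)^*$ argument of Cvitanić et al. (2001) and Larsen and Žitković (2013).

**Lemma 5.2.** *Let $\mathcal G\subset\mathcal F$ be a $\sigma$-field, and let $\varphi$ be a $\mathcal G$-measurable objective function with $\varphi(x)\in L^1$ for all $x>0$. Let $\mathcal C\subset L^0_+(\mathcal G)$ be convex and contain a constant $r>0$. If $\sup_{H\in\mathcal C}E[\varphi(H)]\le\lambda<\infty$, then some $h\in L^1_+(\mathcal G)$ satisfies*

$$E[\tilde\varphi(h)]+\sup_{H\in\mathcal C}E[hH]\le\lambda.$$

**Proof.** Let $\mathcal B$ be the convex set of $g\in L^\infty_+(\mathcal G)$ that are dominated by an element of $\mathcal C$. On $L^\infty(\mathcal G)$ put $\Phi(f)=E[\varphi(f)]$ if $\operatorname{ess\,inf}f>0$, and $\Phi(f)=-\infty$ otherwise. The concave function $\Phi$ is bounded near $r\in\mathcal B$, hence continuous there, and $\Phi\le\lambda$ on $\mathcal B$. By Fenchel's duality theorem (Rockafellar, 1966) there is $\mu\in L^\infty(\mathcal G)^*$ with

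$$\Phi(f)-\mu(f)+\mu(g)\le\lambda\qquad\text{for all }f\in L^\infty(\mathcal G),\ g\in\mathcal B.$$

Taking $f=r+nf'$ with $f'\ge0$ and letting $n\to\infty$ shows that $\mu\ge0$.

By the Yosida–Hewitt (1952) decomposition, $\mu=hP+\mu^s$. Here $h\in L^1_+(\mathcal G)$, and $\mu^s\ge0$ is carried by each of a sequence of sets $E_n\in\mathcal G$ with $P(E_n)\to0$.

For a simple $f>0$, apply the inequality to $f1_{E_n^c}+\varepsilon1_{E_n}$. Let $n\to\infty$ and then $\varepsilon\to0$. Since $\mu^s(g)\ge0$, we obtain

$$E[\varphi(f)-hf]+E[hg]\le\lambda.$$

Let $f$ maximize $\varphi(q)-hq$ over the first $k$ terms $q$ of an enumeration of the positive rationals, and let $g=H\wedge k$. Monotone convergence gives the claim. □

**Lemma 5.3.** *If $X^1,X^2\in\mathcal A$, then $X^1\wedge X^2\in\mathcal A$.*

**Proof.** Put $\zeta=1_{\{X^1_-\le X^2_-\}}$. The Tanaka–Meyer formula for $(X^1-X^2)^+$ gives

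$$X^1\wedge X^2=X^1_0\wedge X^2_0+\zeta\cdot X^1+(1-\zeta)\cdot X^2-C$$

for some $C\in\mathcal I$. □

For $L\in\mathcal A$, put

$$\mathcal W^L=\mathcal S-(L-L_0),\qquad\mathcal R^L=\{r+W:\ r\ge0,\ W\in\mathcal W^L,\ r+W\ge0\}.$$

Then $\mathcal R^L=\{X-L:X\in\mathcal A,\ X\ge L\}$. The family $\mathcal W^L$ is stable under predictable mixtures and contains $0$. In particular, $\zeta\cdot W\in\mathcal W^L$ for $W\in\mathcal W^L$ and predictable $\zeta$ with values in $[0,1]$.

The next lemma is the main step. Its backward induction is in the spirit of Rockafellar and Wets (1976).

**Lemma 5.4.** *Let $x>v$ and $h\in L^1_+$, with $\lambda=\sup_{H\in\mathcal C(x)}E[hH]<\infty$. Let $L\in\mathcal A$ satisfy $r:=x-L_0>0$ and $L_T=0$. For $0=t_0<\dots<t_n=T$ there are $Y_i,M_i\in L^1_+(\mathcal F_{t_i})$ with*

$$Y_n=h,\qquad M_n=0,\qquad rY_0+M_0\le\lambda,$$

*such that $(Y_iR_{t_i}+M_i)_{0\le i\le n}$ is a supermartingale for every $R\in\mathcal R^L$.*

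**Proof.** The sets $\mathcal C_i=\{R_{t_i}:R\in\mathcal R^L,\ R_0=r\}$ are convex and contain $r$. We construct $(Y_i,M_i)$ backwards, maintaining

$$E[Y_i\xi+M_i]\le\lambda\qquad\text{for all }\xi\in\mathcal C_i. \tag{5.2}$$

This holds for $i=n$ because $\mathcal C_n\subset\mathcal C(x)$.

Suppose that $(Y_{i+1},M_{i+1})$ has been constructed, and write $s=t_i$, $t=t_{i+1}$. For $\xi\in L^0_+(\mathcal F_s)$ put

$$\mathcal N(\xi)=\{\xi+W_t-W_s:\ W\in\mathcal W^L,\ \xi+W-W_s\ge0\text{ on }[s,t]\},$$

$$\Psi(\xi)=\operatorname*{ess\,sup}_{\eta\in\mathcal N(\xi)}E[Y_{i+1}\eta+M_{i+1}\mid\mathcal F_s].$$

We have $\xi\in\mathcal N(\xi)$, and $\Psi$ takes values in $[0,\infty]$. Let $\vartheta$ be $\mathcal F_s$-measurable with values in $[0,1]$. Mixing with $\zeta=\vartheta1_{(s,T]}$ gives

$$\vartheta\mathcal N(\xi)+(1-\vartheta)\mathcal N(\xi')\subset\mathcal N(\vartheta\xi+(1-\vartheta)\xi').$$

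So the family under the essential supremum is directed upwards, and

$$\Psi(\vartheta\xi+(1-\vartheta)\xi')\ge\vartheta\Psi(\xi)+(1-\vartheta)\Psi(\xi'). \tag{5.3}$$

The map $\Psi$ is nondecreasing, since a process $W$ allowed for $\xi$ is allowed for any larger initial value. Taking $\vartheta=1_{\{\xi\le\xi'\}}$ in (5.3) therefore gives

$$\Psi(\xi)\le\Psi(\xi')\quad\text{on }\{\xi\le\xi'\}. \tag{5.4}$$

If $\xi\in\mathcal C_i$, then $\mathcal N(\xi)\subset\mathcal C_{i+1}$: follow the process leading to $\xi$ until $s$, then the increments of $W$ until $t$, and then stay constant. By directedness and (5.2) for $i+1$,

$$E[\Psi(\xi)]\le\lambda\qquad\text{for all }\xi\in\mathcal C_i. \tag{5.5}$$

In particular $\Psi(r)\in L^1$. By (5.3) with $\xi'=0$ and by monotonicity, $\Psi(q)\le\max(1,q/r)\Psi(r)$ for constants $q>0$.

Outside one null set, $q\mapsto\Psi(q)$ is thus finite, concave and nondecreasing on the positive rationals. It extends to an $\mathcal F_s$-measurable objective function $\varphi\ge0$ that is integrable at constants. Comparing $\xi$ with rationals in (5.4) shows that $\Psi(\xi)\le\varphi(\xi)$, with equality on $\{\xi>0\}$.

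For $\xi\in\mathcal C_i$ and $0<\varepsilon<1$, the variable $\xi_\varepsilon=(1-\varepsilon)\xi+\varepsilon r$ lies in $\mathcal C_i$ and is strictly positive. Hence $(1-\varepsilon)\varphi(\xi)\le\varphi(\xi_\varepsilon)=\Psi(\xi_\varepsilon)$, and (5.5) gives $E[\varphi(\xi)]\le\lambda$.

Lemma 5.2 now provides $Y_i\in L^1_+(\mathcal F_s)$ such that (5.2) holds with $M_i=\tilde\varphi(Y_i)\ge0$. For every $R\in\mathcal R^L$, whatever its initial value, $R_t\in\mathcal N(R_s)$. Therefore

$$E[Y_{i+1}R_t+M_{i+1}\mid\mathcal F_s]\le\Psi(R_s)\le\varphi(R_s)\le Y_iR_s+M_i.$$

This completes the induction. Finally, (5.2) for $i=0$ reads $rY_0+M_0\le\lambda$. □

Let $\mathbb T_n=\{k2^{-n}T:0\le k\le2^n\}$ and $\mathbb T=\bigcup_n\mathbb T_n$. Fix $\bar X\in\mathcal A$. For $c\ge0$, let $\mathfrak S_c$ be the set of adapted families $(Y_t,K_t)_{t\in\mathbb T}$ with $K_T=0$ and

$$Y_t\ge0,\qquad N_t:=Y_t\bar X_t+K_t\ge0,\qquad E[Y_t+N_t]\le c\qquad(t\in\mathbb T).$$

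We give it the topology of convergence in probability at each $t$. For $X\in\mathcal A$, let $\mathfrak F(X,n)$ be the subset on which $YX+K$ is a supermartingale along $\mathbb T_n$. The regularization in part (c) below is that of Föllmer and Kramkov (1997).

**Lemma 5.5.** *(a) Any family of closed convex subsets of $\mathfrak S_c$ with the finite intersection property has a common point.*

*(b) The sets $\mathfrak F(X,n)$ are closed and convex. The functional $E[\tilde U(Y_T)]$ is convex and lower semicontinuous on $\mathfrak S_c$.*

*(c) If $(Y,K)$ lies in every $\mathfrak F(X,n)$, there is $(Y',K')\in\mathcal K$ with $Y'_T=Y_T$, $Y'_0\le Y_0$ and $K'_0+xY'_0\le K_0+xY_0$ for all $x\ge v$.*

**Proof.** (a) Give $\mathbb T\times\{1,2\}$ a probability that charges every point. Through $(Y,N)$, the set $\mathfrak S_c$ becomes a convex subset of $L^0_+(\Omega\times\mathbb T\times\{1,2\})$. It is bounded in $L^1$, and closed by Fatou's lemma. By Žitković (2010, Theorem 3.1), every closed convex subset of $L^0_+$ that is bounded in probability has the stated property.

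(b) Convexity is clear. On $\mathfrak F(X,n)$ the supermartingale $YX+K$ is nonnegative, because its terminal value is. Closedness then follows from the conditional Fatou lemma.

If $Y^k_T\to Y_T$, apply Fatou's lemma to $\tilde U(Y^k_T)+\varepsilon Y^k_T\ge U(\varepsilon)$. As $\tilde U$ is lower semicontinuous, $E[\tilde U(Y_T)]\le\liminf_kE[\tilde U(Y^k_T)]+\varepsilon c$. Let $\varepsilon\to0$.

(c) As in Lemma 5.1, $Y$ is a supermartingale along $\mathbb T$. Let $Y'$ and $N'$ be the right limits of $Y$ and $N$ along $\mathbb T$, with the values at $T$ unchanged, and put $K'=N'-Y'\bar X$.

Each $X\in\mathcal A$ is right-continuous, so $Y'X+K'$ is the right limit of the nonnegative supermartingale $YX+K$. It is therefore a càdlàg supermartingale with initial value at most $Y_0X_0+K_0$. Likewise $Y'_0\le Y_0$. Every $x>v$ occurs as $X_0$, and the case $x=v$ follows by continuity. □

The last lemma turns the supermartingale property into a condition on drifts.

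**Lemma 5.6.** *Let $L\in\mathcal A$, let $Y$ be a nonnegative supermartingale, and let $A\in\mathcal I_p$ be integrable. The following are equivalent.*

*(a) $YR-A$ is a supermartingale for all $R\in\mathcal R^L$.*

*(b) $\Gamma^Y(W,\rho)-A$ is a local supermartingale for all $W\in\mathcal W^L$ and all margins $\rho$ of $W$.*

*(c) The same holds for all $W\in\tilde{\mathcal X}-(L-L_0)$ and their margins.*

*If $(Y,K)\in\mathcal K$, these conditions hold with $A=G(YL+K)$.*

**Proof.** Write $\Gamma=\Gamma^Y$ and $G=G(Y)$. For $R=r+W\in\mathcal R^L$, the process $R_-$ is a margin of $W$, and integration by parts gives

$$YR=Y_0r+\Gamma(W,R_-). \tag{5.6}$$

A local supermartingale bounded below by $-A_T$ is a supermartingale. So (b) implies (a). Clearly (b) implies (c).

*(c) implies (b).* Write $W=W'-C$ with $W'\in\tilde{\mathcal X}-(L-L_0)$ and $C\in\mathcal I$. A margin $\rho$ of $W$ is a margin of $W'$, and

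$$\Gamma(W,\rho)=\Gamma(W',\rho)-\int Y\,dC.$$

Also $\Delta\Gamma(W,\rho)=Y\Delta W+\rho\Delta Y\ge-\rho Y_-$, so that $Y\Delta C\le\Delta\Gamma(W',\rho)+\rho Y_-$. Since $\Gamma(W',\rho)$ is a special semimartingale, the nondecreasing process $\int Y\,dC$ is locally integrable. This gives (b).

*(a) implies (b).* First let $\Delta W\ge-c$ for a constant $c\ge0$. Fix $\varepsilon>0$ and put

$$\sigma_0=0,\qquad\sigma_{j+1}=\inf\{t>\sigma_j:|W_t-W_{\sigma_j}|\ge\varepsilon\}\wedge T,\qquad\zeta_j=1_{(\sigma_j,\sigma_{j+1}]}.$$

Almost surely $\sigma_j=T$ for large $j$. The process $R=c+\varepsilon+\zeta_j\cdot W$ is nonnegative, so it lies in $\mathcal R^L$. Moreover $R_-\le c+2\varepsilon$ on $(\sigma_j,\sigma_{j+1}]$. By (5.6),

$$\zeta_j\cdot\big(\Gamma(W,c+2\varepsilon)-A\big)=\zeta_j\cdot(YR-A)+\big(\zeta_j(c+2\varepsilon-R_-)\big)\cdot Y.$$

Both terms on the right are local supermartingales. Summing over $j$ shows that $\Gamma(W,c+2\varepsilon)-A$ is one too. Thus $\Gamma(W,0)$ is special, and its predictable finite variation part $\beta(W)$ satisfies

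$$d\beta(W)\le(c+2\varepsilon)\,dG+dA. \tag{5.7}$$

Now let $\rho$ be any margin of $W\in\mathcal W^L$. By stopping, we may assume that $\rho$ is bounded. Put $O_k=\{(k-1)\varepsilon\le\rho<k\varepsilon\}$ for $k\ge1$. The process $1_{O_k}\cdot W$ lies in $\mathcal W^L$, has jumps at least $-k\varepsilon$, and satisfies $\beta(1_{O_k}\cdot W)=1_{O_k}\cdot\beta(W)$.

Apply (5.7) to this process, restrict to $O_k$ and sum over $k$. This gives $d\beta(W)\le(\rho+3\varepsilon)\,dG+dA$. Letting $\varepsilon\to0$ proves (b).

For the last assertion, let $M=YL+K$ and $A=G(M)$. Then

$$YR-A=\big(Y(L+R)+K\big)-(M+A) \tag{5.8}$$

is a local supermartingale bounded below by $-A_T$. So (a) holds. □

**Proof of Theorem 4.1.** (1) Fix $x>v$, and choose $\bar X\in\mathcal A$ with $\bar X_0<x$. By Lemma 5.2 there is $h\in L^1_+$ with

$$E[\tilde U(h)]+\lambda\le J(x),\qquad\text{where }\lambda=\sup_{H\in\mathcal C(x)}E[hH]. \tag{5.9}$$

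Here $\lambda<\infty$, because $E[\tilde U(h)]>-\infty$.

Given $X^1,\dots,X^k\in\mathcal A$ and $n$, put $L=(\bar X\wedge X^1\wedge\dots\wedge X^k)1_{[0,T)}$. By Lemma 5.3, $L\in\mathcal A$. Take $(Y,M)$ from Lemma 5.4 on the grid $\mathbb T_n$, put $K=M-YL$, and extend $(Y,K)$ by zero to $\mathbb T$. Then $K_0+xY_0\le\lambda$, and $Y_0\le\lambda/(x-\bar X_0)$.

The processes $Y\bar X+K$ and $YX^j+K$ are nonnegative supermartingales along $\mathbb T_n$. So is $Y$, because $\mathcal R^L$ contains all positive constants. Hence $(Y,K)\in\mathfrak S_c$ with $c=\lambda+\lambda/(x-\bar X_0)$, a constant independent of $n$ and of the $X^j$.

The sets $\mathfrak F(X,n)$ decrease in $n$. It follows that the closed convex sets

$$\mathfrak F(X,n)\cap\{Y_T=h,\ K_0+xY_0\le\lambda\},\qquad X\in\mathcal A,\ n\ge0,$$

have the finite intersection property. By Lemma 5.5 and (5.9), some $(Y,K)\in\mathcal K$ satisfies

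$$\tilde J(Y_0)+xY_0\le E[\tilde U(Y_T)]+K_0+xY_0\le J(x).$$

Conversely, (5.1) and $(x-v)(y-Y_0)\ge0$ give $J(x)\le\tilde J(y)+xy$ for all $y\ge0$. This proves the first relation in (4.3).

Next put $F(Y,K)=E[\tilde U(Y_T)]+K_0+vY_0$ and

$$j(y)=\tilde J(y)+vy=\inf\{F(Y,K):(Y,K)\in\mathcal K,\ Y_0\le y\}.$$

The function $j$ is convex, nonincreasing and finite somewhere, and $j(y)\ge E[U(1)]-y$.

Let $y\ge0$ satisfy $b:=j(y+)<\infty$. Choose pairs in $\mathcal K$ with $Y^k_0\le y+1/k$ and $F(Y^k,K^k)\le b+1/k$. Since $E[\tilde U(Y^k_T)]\ge E[U(1)]-y-1$, the numbers $K^k_0$ are bounded above. So the restrictions of these pairs to $\mathbb T$ lie in one set $\mathfrak S_c$. The sets

$$\{Y_0\le y+1/k,\ F\le b+1/k\}\cap\bigcap_{X,n}\mathfrak F(X,n)$$

are nonempty, nested, closed and convex. By Lemma 5.5 there is $(Y,K)\in\mathcal K$ with $Y_0\le y$ and $F(Y,K)\le b\le j(y)$.

Thus the infimum is attained whenever it is finite. Moreover $j$ is right-continuous, hence lower semicontinuous. By the Fenchel–Moreau theorem,

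$$j(y)=\sup_{r\in\mathbb R}\,[g(r)-ry],\qquad g(r)=\inf_{z\ge0}\,[j(z)+rz].$$

For $r<0$ we have $g(r)=-\infty$. For $r>0$ we have $g(0)\le g(r)=J(v+r)$. The supremum may therefore be restricted to $r>0$, which gives the second relation in (4.3).

(2) By hypothesis,

$$J(x)=E[\tilde U(\hat Y_T)]+\hat K_0+x\hat Y_0+(x-v)(\hat y-\hat Y_0).$$

Comparison with (5.1) gives $\hat Y_0=\hat y$. So $X$ is optimal exactly when both inequalities in (5.1) are equalities, and this is (4.4).

Let $X$ be optimal. Write $X-L=R=r+W$ and $A=G(\hat YL+\hat K)$. By (4.4), (5.6) and (5.8), the process $\Gamma^{\hat Y}(W,R_-)-A$ is a local martingale.

Since $\Delta W=R-R_-\ge\ell-R_-$, the process $R_--\ell$ is also a margin of $W$. By Lemma 5.6, $\Gamma^{\hat Y}(W,R_-)-A-\ell\cdot\hat Y$ is a local supermartingale. Hence the nondecreasing process $\ell\cdot G(\hat Y)$ is a local supermartingale, and so it vanishes.

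(3) For $H\in\mathcal C(x)$ and $\varepsilon>0$,

$$E[Y_TH]\le K_0+xY_0,\qquad U^+(H)\le\tilde U^+(\varepsilon Y_T)+\varepsilon Y_TH.$$

So $\mathcal C(x)$ is bounded in probability, and $\{U^+(H):H\in\mathcal C(x)\}$ is uniformly integrable.

By Delbaen and Schachermayer (1994, Lemma A1.1), forward convex combinations of a maximizing sequence converge a.s. to a finite limit $H$. It lies in $\mathcal C(x)$ by closedness. Concavity, uniform integrability and Fatou's lemma give $E[U(H)]\ge J(x)$. □

## 6. Proofs of Theorems 4.2 and 4.3

**Lemma 6.1.** *Let $(\Gamma^i)$ be a family of semimartingales null at $0$. If some $A\in\mathcal I_p$ makes every $\Gamma^i-A$ a local supermartingale, then there is a $\preceq$-least such process.*

**Proof.** Let $\beta^i$ be the predictable finite variation part of $\Gamma^i$. A process $A'\in\mathcal I_p$ has the required property exactly when $(d\beta^i)^+\le dA'$ for all $i$.

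Write $(d\beta^i)^+=b^i\,dA$ with $b^i$ predictable and valued in $[0,1]$. Let $b$ be the essential supremum of $0$ and the $b^i$ for the $\sigma$-finite measure $P\otimes dA$ on the predictable $\sigma$-field. It is the supremum of a countable subfamily. Hence $b\cdot A$ has the property, and $b\cdot A\preceq A'$ for every other $A'$ that has it. □

**Proof of Theorem 4.2.** (1) We use Lemma 5.6 with $L=m$, for which $\mathcal R^m=\mathcal A-m$.

Let $(Y,K)\in\mathcal K$ and $M=Ym+K$. The lemma gives $Y\in\mathcal Y$ and $A(Y)\preceq G(M)$. Thus

$$E[A_T(Y)]\le E[G_T(M)]\le M_0=K_0+vY_0. \tag{6.1}$$

Conversely, let $Y\in\mathcal Y$ and define $K$ by (4.8). For $X\in\mathcal A$, the process $YX+K$ is the sum of the supermartingale $Y(X-m)-A(Y)$ and a martingale. So $(Y,K)\in\mathcal K$, with $K_0+vY_0=E[A_T(Y)]$. This proves (4.7), and attainment follows from Theorem 4.1.

For a solution of (4.2) with finite value, equality must hold throughout (6.1). Then $G(M)=A(Y)$. As $M_T=0$, the nonnegative local martingale $M+A(Y)$ has constant expectation, so it is a martingale. This is (4.8).

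(2) Write $m=v+X'-C$ with $X'\in\tilde{\mathcal X}$ and $C\in\mathcal I$. Every $W\in\mathcal W$ is then $C$ plus a continuous process, so $0$ is a margin of $W$. Any other margin only adds the local supermartingale $\rho\cdot Y$. Hence (4.6) need only be tested with $\rho=0$.

Since $\tilde U(0)=\infty$, only supermartingales with $Y_T>0$ matter in (4.7). For these, $Y$ and $Y_-$ are strictly positive. By the multiplicative decomposition (Jacod and Shiryaev, 2003, Theorem II.8.21), those with $Y_0\le y$ are exactly the products $yZD$, where $Z$ is a strictly positive local martingale starting at $1$ and $D\in\bar{\mathcal D}$.

For predictable $D$ of finite variation we have $d(ZD)=D\,dZ+Z_-\,dD$ and $[D,W]=\Delta D\cdot W$ (ibid., Proposition I.4.49). It follows that

$$G(Y)=-yZ_-\cdot D,\qquad\Gamma^Y(W,0)=yD\cdot\Gamma^Z(W,0).$$

For $a\in\mathcal I_p$, the process $Z(W-a)$ differs from $\Gamma^Z(W,0)-Z_-\cdot a$ by a local martingale. The processes $D$, $Z_-$ and their reciprocals are predictable and locally bounded.

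So $a\mapsto A=y(Z_-D)\cdot a$ is an order-preserving bijection of $\mathcal I_p$. Under it, $Z(W-a)$ is a local supermartingale if and only if $\Gamma^Y(W,0)-A$ is one. Thus $A(Y)$ exists exactly when $Z\in\mathcal Z$, and then $A(Y)=y(Z_-D)\cdot a(Z)$. Since $Z_-$ is the predictable projection of $Z$,

$$E[A_T(Y)]=yE\Big[\int_0^TZ_tD_t\,da_t(Z)\Big].$$

This turns (4.7) into (4.9). In Theorem 4.1(2) we have $\hat y>0$, because $\tilde J(0)=\infty$, and $\hat Y_0=\hat y$ gives $\hat D_0=1$.

An optimal $X$ is dominated by some $X''\in x+\tilde{\mathcal X}$, which is also optimal. The process $X''-m$ has no negative jumps. So (4.5) applies to $X''$ with $L=m$ and $\ell=X''_--m_-$. Since $\hat Z_->0$ and $m\le X\le X''$, we obtain (4.10).

(3) By Section 3.2, $m=0$ and $\mathcal W=\tilde{\mathcal X}$. For $V\in\tilde{\mathcal X}-X^0$,

$$\Gamma^Z(X^0+V,0)=\int Z\,dX^0+\Gamma^Z(V,0).$$

The nondecreasing process $\int Z\,dX^0$ is locally integrable if $Z\in\mathcal Z$, as the choice $V=0$ shows. It is also locally integrable if the penalty in (1.2) is finite for some $D\in\bar{\mathcal D}$. In either case, write its compensator as $Z_-\cdot a^0$ with $a^0\in\mathcal I_p$.

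Then $Z(X^0+V-a)$ is a local supermartingale if and only if $Z(V-(a-a^0))$ is one. For $V=0$ this forces $a^0\preceq a$. Hence $a(Z)$ and $A^0(Z)$ exist together, and $a(Z)=a^0+A^0(Z)$. Finally, $E\int_0^TZD\,da^0=E\int_0^TZD\,dX^0$, because $D$ is predictable. □

The approximation in the next proof follows an idea of Kramkov and Schachermayer (1999, 2003).

**Proof of Theorem 4.3.** By (4.1) and (4.11), $\tilde J\le\tilde J^0<\infty$ on $(0,\infty)$. So (4.2) has a solution for each $y>0$.

Let $\mathcal Q$ be the set of positive multiples of strictly positive elements of $\mathcal Y^0$, and extend $\alpha$ to $\mathcal Q$ by homogeneity. By (P2) and (P3), $\mathcal Q$ is a nonempty convex cone on which $\alpha$ is subadditive. After mixing, we may assume that $Y^*\in\mathcal Q$. By (P2) and Fatou's lemma, $\mathcal C(x)$ is closed in probability. Theorem 4.1(3) therefore gives a primal solution for each $x>v$.

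For $y>0$, put

$$f(y)=\inf\{E[\tilde U(Y_T)]+\alpha(Y):Y\in\mathcal Q,\ Y_0=y\}\ \ge\ \tilde J^0(y).$$

This function is finite and convex. Property (P2) with $H=0$ gives $\inf\{\alpha(Y):Y\in\mathcal Q,\ Y_0=1\}=-v$. Adding multiples of nearly minimizing elements shows that $f(y)+vy$ is nonincreasing.

We claim that

$$\inf_{z>0}\,[f(z)+xz]\le J(x)\qquad\text{for all }x>v. \tag{6.2}$$

The functional $c(Y)=xY_0+\alpha(Y)$ is sublinear and strictly positive on $\mathcal Q$. So

$$\mathcal E=\{g\in L^0_+:\ g\le Y_T\text{ for some }Y\in\mathcal Q\text{ with }c(Y)\le1\}$$

is convex and solid. By (P2), its polar $\{H\in L^0_+:\sup_{g\in\mathcal E}E[gH]\le1\}$ is $\mathcal C(x)$. The bipolar of a nonempty convex solid subset of $L^0_+$ is its closure in probability (Brannath and Schachermayer, 1999).

Take $h$ and $\lambda$ from (5.9), and let $\varepsilon>0$. Then $h/(\lambda+\varepsilon)$ lies in the closure of $\mathcal E$. So there are $Y^n\in\mathcal Q$ with $c(Y^n)\le\lambda+\varepsilon$ and $\liminf_nY^n_T\ge h$ a.s.

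Almost surely, $Y^n_T+\varepsilon Y^*_T\ge h$ for large $n$. Also $\tilde U(Y^n_T+\varepsilon Y^*_T)\le\tilde U^+(\varepsilon Y^*_T)\in L^1$. By the reverse Fatou lemma,

$$\inf_{z>0}\,[f(z)+xz]\le\limsup_n\Big(E[\tilde U(Y^n_T+\varepsilon Y^*_T)]+c(Y^n+\varepsilon Y^*)\Big)\le E[\tilde U(h)]+\lambda+\varepsilon+\varepsilon c(Y^*).$$

Letting $\varepsilon\to0$ and using (5.9) proves (6.2).

Now fix $y>0$, and let $-x$ be a subgradient of $f$ at $y$. Then $x\ge v$, by the monotonicity noted above. For $x'>x$, (6.2) and (4.3) give

$$f(y)+xy=\inf_{z>0}\,[f(z)+xz]\le J(x')\le\tilde J(y)+x'y.$$

Letting $x'\downarrow x$ yields $f(y)\le\tilde J(y)$. Hence $\tilde J^0=\tilde J$ on $(0,\infty)$. At $y=0$ both equal $E[\tilde U(0)]$. So (4.3) holds with $\tilde J^0$ in place of $\tilde J$.

It remains to see that the supremum over $x$ is attained in $[v,\infty)$. We have $J(x)-xy\le\tilde J(y/2)-xy/2$, which tends to $-\infty$ as $x\to\infty$.

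Next, apply the argument of Theorem 4.1(3) to optimal elements of $\mathcal C(v+1/n)$. It gives $H\in\bigcap_n\mathcal C(v+1/n)$ with $E[U(H)]\ge J(v+)$. By (P2), $H\in\mathcal C(v)$. Thus $J(v)=J(v+)$, and the maximum exists. □
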